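# Frequency Margins Limit the Noise Tolerance of the Compact Genetic Algorithm and of Its Smart Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compact genetic algorithm (cGA) is known to optimize OneMax efficiently under Gaussian noise of standard deviation $\sigma$, but the proof concerns the variant without frequency margins. Doerr and Zheng, who lifted this guarantee to their smart-restart cGA, expected it to hold for the usual margins $1/n$ and $1-1/n$ as well. We show that it does not, and we determine what holds instead for polynomially bounded $\sigma$.

Let $\tau=\sqrt n+\sigma\ln n$, and for population size $\mu$ let $z\ge1$ solve $z(1+\frac{\mu}{n}\ln z)=\frac{\sqrt\pi}{2}\sigma$. For $\sigma=\omega(1)$, polynomially bounded $\mu=\omega((\sqrt n+\sigma)\log n)$, and every fixed $\varepsilon>0$, the expected runtime with margins lies between $\Omega(\mu\tau+e^{(1-\varepsilon)z})$ and $O(\mu\tau+e^{(1+\varepsilon)z})$.

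For $\sigma\ge3\ln n$, the best static population size gives runtime $\Theta(\mu^*\tau)$, where $\mu^*=\sigma n/(\ln n\ln\ln n)$. The smart-restart cGA with constant update factor and budget factor $b=n^{\pm o(1)}$ needs time $\Theta(b\mu^{*2})$, which is larger by a factor of up to $n^{1\pm o(1)}$. For $\sigma\ge\ln^2n$, the best rule for choosing population sizes of at least $\ln^2 n$ during the run has runtime $\Theta(\mu^*\sigma)$.

## 1 Introduction

Estimation-of-distribution algorithms (EDAs) search by repeatedly sampling from a probabilistic model and shifting the model towards the better samples. In the compact genetic algorithm (cGA) [HLG99], the model consists of one frequency per bit, and the population size $\mu$ sets the step size $1/\mu$. Large steps let frequencies move in the wrong direction by chance, which is called genetic drift. Small steps make the algorithm slow. On OneMax, the expected runtime is $O(\mu\sqrt n)$ for polynomially bounded $\mu$ above a suitable multiple of $\sqrt n\log n$ [SW19].

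Two parameter-less schemes build on this kind of runtime behavior. Doerr [Doe21] runs many population sizes in parallel. Doerr and Zheng [DZ20a] run them one after another and abort each run after $b\mu^2$ iterations, the time scale of genetic drift found in [DZ20b]. This is the smart-restart cGA. It was later extended to other EDAs [ZD23].

Noisy optimization is a main application in both [DZ20a] and [ZD23]. Friedrich, Kötzing, Krejca, and Sutton [FKKS17] proved that $\mu=\omega(\sigma^2\sqrt n\log n)$ suffices for OneMax with Gaussian noise of variance $\sigma^2$. From this, Doerr and Zheng derive a bound of $\sigma^4n^{1+o(1)}$ for the smart-restart cGA. Both results allow frequencies to reach $0$ and $1$, as does the later study of rugged landscapes [FKNR22]. The standard cGA, used everywhere else in [DZ20a], keeps its frequencies in $[1/n,1-1/n]$. Doerr and Zheng are "very optimistic" that the result of [FKKS17] holds for this version too [DZ20a, Section 4.2.2].

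The closest earlier work on the effect of margins is by Lengler, Sudholt, and Witt [LSW21]. For noise-free OneMax and medium population sizes below $\sqrt n$, they show that frequencies leaving the margins keep the sampling variance high, which delays the repair of wrong frequencies. Florescu, Kaufmann, Lengler, and Schaller [FKLS24] move the margins closer to $0$ and $1$ to simplify their analysis of Dynamic BinVal. We know of no earlier lower bound for the cGA with margins that grows with the strength of Gaussian noise.

**Our contribution:** We show that under noise the margins keep about $z$ wrong bits in every sample, where

$$z\Big(1+\frac{\mu}{n}\ln z\Big)=\frac{\sqrt\pi}{2}\,\sigma .$$

For $\mu$ at least a large multiple of $\sigma$, this gives a lower bound of $\Omega(e^{(1-\varepsilon)z})$. It holds for every function with a unique optimum whose value changes by at most one per bit flip. Smaller population sizes need superpolynomial time (Theorem 1). On OneMax, the constant in the exponent is sharp once $\mu$ is a large multiple of $(\sqrt n+\sigma)\ln n$ (Theorem 2). Here and in the rest of the introduction, $\sigma$ is polynomially bounded and tends to infinity.

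For example, let $\sigma=n^{1/5}$ and $\mu=n^{0.95}$. Without margins, $O(n^{1.85}\log n)$ iterations suffice with high probability [FKKS17]. With margins, the runtime is $\exp((\sqrt\pi/2+o(1))n^{1/5})$.

We then determine what parameter-less schemes can achieve. Let

$$\mu^*=\frac{\sigma n}{\ln n\,\ln\ln n},\qquad \tau=\sqrt n+\sigma\ln n .$$

For $\sigma\ge3\ln n$, Theorems 3 and 5 give the following expected runtimes on OneMax.

| Choice of $\mu$ | Runtime | For $\sigma^2=\Theta(n)$ |
|---|---|---|
| Smart restarts (constant update factor, $b=n^{\pm o(1)}$) | $\Theta(b\mu^{*2})$ | $n^{3\pm o(1)}$ |
| Parallel runs | $O(\mu^*\tau\log n)$ | $O(n^2\log n/\log\log n)$ |
| Best static value | $\Theta(\mu^*\tau)$ | $\Theta(n^2/\log\log n)$ |
| Best dynamic rule ($\sigma\ge\ln^2n$, all $\mu\ge\ln^2n$) | $\Theta(\mu^*\sigma)$ | $\Theta(n^2/(\log n\log\log n))$ |

The last column is the noise scale of the experiments in [DZ20a]. At this scale, smart restarts are asymptotically slower than parallel runs by an almost linear factor. In particular, the quadratic term in the general guarantee of [DZ20a] is attained on one of that paper's own benchmarks. We also locate the noise level up to which runtime $n^{1+o(1)}$ remains possible. It is $\sigma\sim\frac{2}{\sqrt\pi}\ln n$ (Theorem 4).

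These limits belong to the algorithm, since a voting algorithm solves the same problem with $O((n+\sigma^2)\log n)$ evaluations [RA19]. They do not contradict the margin-free theorem of [DZ20a] or its experiments at $n=100$.

Section 2 describes the algorithms and the noise model. Section 3 explains the quantity $z$ and builds our main potential function. Section 4 contains the runtime results, and Section 5 concludes.

## 2 Preliminaries

We call $f:\{0,1\}^n\to\mathbb R$ *Lipschitz* if it has a unique maximum and flipping one bit changes its value by at most $1$. By symmetry, we take the maximum to be $1^n$. The main example is $\mathrm{OneMax}(x)=\sum_ix_i$. We write $x_+=\max\{x,0\}$. Throughout, $C\ge1$ is a constant, and $n$ is sufficiently large in terms of all constants.

### 2.1 The Compact Genetic Algorithm

Let $\mu\ge1$ be real, $h=1/\mu$, and $m=1/n$. Let $[x]$ be the point of $[m,1-m]$ closest to $x$. The cGA starts with frequencies $p_1=\dots=p_n=1/2$ and repeats the following iteration.

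1. Sample two strings independently, setting bit $i$ to one with probability $p_i$, independently for all $i$.
2. Evaluate both. Call the one with the larger observed value $X$ and the other $Y$.
3. Replace each $p_i$ by $[p_i+h(X_i-Y_i)]$.

We need no divisibility assumption on $\mu$. The runtime $T$ is the first iteration that samples the optimum, and the number of evaluations is twice as large. We let the process continue after time $T$. Let $p_t^*$ be the probability that the first sample of iteration $t+1$ is optimal. Then

$$\Pr[T\le t]\le2\sum_{j<t}p_j^*. \tag{1}$$

We describe the model by the error probabilities $q_i=1-p_i$ and put

$$v(q)=q(1-q),\qquad v_i=v(q_i),\qquad V=\sum_iv_i,\qquad H=-\sum_i\ln(1-q_i).$$

A sample is optimal with probability $e^{-H}$, and $1/2\le V\le\sum_iq_i\le H$. The *drift* of a function of the model is its expected change in one iteration, given the current model.

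### 2.2 The Parallel-run and the Smart-Restart cGA

The parallel-run cGA interleaves runs with $\mu=1,2,4,\dots$. Suppose that every $\mu\ge\tilde\mu$ finds the optimum within $\mu T_0$ evaluations with probability at least $3/4$. Then the parallel-run cGA has expected runtime $O(\tilde\mu T_0\log(\tilde\mu T_0))$ [Doe21, Theorem 2].

The smart-restart cGA has an update factor $U>1$ and a budget factor $b>0$. In round $\ell=1,2,\dots$, it runs a fresh cGA with $\mu=2U^{\ell-1}$ for $\lfloor b\mu^2\rfloor$ iterations. Under the same assumption, with constant $U$ and a constant success probability above $1-U^{-2}$, its expected runtime is $O(\max\{b\tilde\mu^2,T_0^2/b,\tilde\mu T_0\})$ [DZ20a, Theorem 1].

We always take $U$ constant and $b=n^{\pm o(1)}$. This covers the recommended choices $b=\Theta(1)$ and $b=\Theta(1/\log n)$. We use the argument of [DZ20a] in the following form.

**Observation (R).** Let $\mu_1\ge\sqrt n$. If $E[T]=o(b\mu^2)$ uniformly for $\mu\ge\mu_1$, then the smart-restart cGA has expected runtime $O(b\mu_1^2)$.

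Indeed, the rounds with $\mu<\mu_1$ cost $O(b\mu_1^2)$ in total. By Markov's inequality, every later round fails with probability at most $1/(2U^2)$. The expected costs of these rounds are thus bounded by a geometric series with ratio $1/2$.

### 2.3 Additive Centered Gaussian Posterior Noise

Each evaluation of $x$ returns $f(x)$ plus a fresh $\mathcal N(0,\sigma^2)$ variable. For the cGA without margins on OneMax with $\mu=\omega(\sigma^2\sqrt n\log n)$, the runtime is $O(\mu\sigma^2\sqrt n\log(\mu n))$ with probability $1-o(1)$ [FKKS17, Theorem 5].

From now on, the cGA has margins and $\sigma\ge2$. We put

$$s=\frac{\sqrt\pi}{2}\,\sigma,\qquad a=\frac1{2s}.$$

Given that the two samples differ in bit $i$, let $(1+a_i)/2$ be the probability that the sample with the one wins. Before capping, $q_i$ then decreases by $h$ with probability $v_i(1+a_i)$ and increases by $h$ with probability $v_i(1-a_i)$.

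**Lemma 1.** *For Lipschitz functions, $|a_i|\le a$. For OneMax, also $2a_i\ge1/(s+6\sqrt V)$.*

*Proof.* Let $D$ be the difference of the true fitness values after bit $i$ is set to zero in both samples. Let $N_\sigma$ be the difference of the two noise terms. Its density is $\varphi(x)=e^{-x^2/(4\sigma^2)}/(4s)$. The variable $D+N_\sigma$ is symmetric, and bit $i$ shifts it by at most $1$. Hence

$$|a_i|\le\Pr[|D+N_\sigma|\le1]\le a.$$

For OneMax, $a_i=\Pr[|D+N_\sigma|\le1]$. By the symmetry of $D$ and $\cosh\ge1$, we have $E\varphi(x-D)\ge\varphi(x)\,Ee^{-D^2/(4\sigma^2)}$. Therefore

$$2a_i\ge s^{-1}e^{-1/(4\sigma^2)}\,Ee^{-D^2/(4\sigma^2)} .$$

As $D$ is the difference of two independent copies of one variable, $E\cos(tD)\ge0$. Also $E\cos(tD)\ge1-t^2V$, since $ED^2\le2V$. With $N$ standard normal and $w=\sqrt{V/2}/\sigma$, we get

$$Ee^{-D^2/(4\sigma^2)}=E\cos\frac{DN}{\sqrt2\sigma}\ge E(1-w^2N^2)_+\ge\frac1{1+6w}.$$

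For $w\le1/2$, the last step follows from the lower bound $1-w^2$. For $w>1/2$, it follows from the lower bound $\frac34\Pr[|N|\le\frac1{2w}]\ge0.18/w$. Finally, $6ws\le3.8\sqrt V$, and $e^{1/(4\sigma^2)}(s+3.8\sqrt V)\le s+6\sqrt V$ because $\sigma\ge2$ and $V\ge1/2$. ∎

## 3 The Margin Load

We define the *margin load* $z=z(\mu)$ as the unique solution in $(1,s)$ of

$$z\Big(1+\frac\mu n\ln z\Big)=s. \tag{2}$$

It decreases as $\mu$ grows.

The following heuristic explains the definition and is not used in the proofs. Near the optimum, $q_i$ walks on the points $x_k=m+kh$, $k\ge0$. It moves at a rate proportional to $x_k$, and the odds of an upward step are about $e^{-1/s}$. Its stationary weights are thus roughly $e^{-k/s}/x_k$. This suggests about $s/\sum_k\frac{e^{-k/s}}{nx_k}$ wrong bits per sample, and (2) is an asymptotic form of this expression.

The margins therefore act like mutation, and $z$ is an analogue of the mutation load of population genetics [Hal37, KMC63]. In a similar spirit, Dang and Lehre [DL15] use a mutation rate of order $1/(\sigma n)$ to make a population-based algorithm tolerate noise.

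To make this rigorous, we need a potential that spreads the push at the margin over all small values of $q$. For $R>1$, let

$$S_R=\sum_{k:\,x_k\le R/n}\frac1{nx_k},\qquad G_R(q)=\frac1{S_R}\sum_{k:\,x_k\le R/n}\frac{(q-x_k)_+}{nx_k}.$$

We write $\nabla^2G(q)=G(q+h)-2G(q)+G(q-h)$.

**Lemma 2.**

1. *$G_R$ is convex, vanishes on $(-\infty,m]$, and has slope $1$ to the right of the last $x_k\le R/n$. For $1<R'\le R$, we have $G_R(q)\ge\frac{S_{R'}}{S_R}(q-R'/n)_+$.*
2. *For all $q\ge m$ and $k\ge0$,*
$$q\,\nabla^2G_R(q)\ge\frac h{S_R}\Big(\frac1n-\frac qR\Big),\qquad x_k\nabla^2G_R(x_k)\le\frac h{nS_R}.$$
3. *For fixed $c>0$ and $y\to\infty$, we have $S_{cy}=(1+o(1))(1+\frac\mu n\ln y)$, uniformly in $\mu$ and $n$.*

*Proof.* Part 1 is immediate from the definition.

The second difference of $q\mapsto(q-x)_+$ is $(h-|q-x|)_+$. So on $[m,\infty)$, the function $(S_R/h)\nabla^2G_R$ linearly interpolates the values $\mathbf 1[x_k\le R/n]/(nx_k)$ at the points $x_k$. These values lie between $\frac1{nx_k}-\frac1R$ and $\frac1{nx_k}$. Since $x\mapsto\frac1{nx}-\frac1R$ is convex, part 2 follows.

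Let $\kappa=\mu/n$, so that $nx_k=1+k/\kappa$. Comparing the terms with $k\ge1$ to integrals gives

$$1+\kappa\ln R-\kappa\ln(1+1/\kappa)\le S_R\le1+\kappa\ln R .$$

Moreover, $\kappa\ln(1+1/\kappa)\le\sqrt\kappa\le(1+\kappa\ln R)/(2\sqrt{\ln R})$. This proves part 3. ∎

## 4 Theoretical Analysis

We first bound the runtime for a fixed population size. We then apply these bounds to the different ways of choosing $\mu$.

### 4.1 A General Lower Bound

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $K\ge1$ such that the following holds for all Lipschitz functions and all $\sigma\ge2$, $\mu\ge1$, and $t\ge0$.*

1. *If $\mu\ge K\sigma$, then $p_t^*\le Ke^{-(1-\varepsilon)z}$.*
2. *If $\mu<K\sigma$, then $p_t^*\le\exp(-n^{1/6})$.*
3. *If $\mu\ge\sqrt n$ and $t\le\mu\tau/64$, then $p_t^*\le\exp(-n^{1/6})$.*

We use exponential moments, in the tradition of Hajek [Haj82]. The frequencies are dependent, but within one iteration only through the choice of the winner. The next lemma shows that this choice costs only a constant factor in the variance term.

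For $g:[m,1-m]\to[0,1]$, let $\Psi=\sum_ig(q_i)$, and let $\Delta$ be the change of $\Psi$ in one iteration from a given model. Put $g^\pm(q)=g([q\pm h])-g(q)$ and

$$M=\sum_iv_i\big(g^+(q_i)+g^-(q_i)\big),\qquad W=\sum_iv_i\big(g^+(q_i)^2+g^-(q_i)^2\big).$$

**Lemma 3.** *However the winner is chosen, $|E\Delta-M|\le\sqrt{2W}$ and $Ee^{-\Delta}\le\exp(-E\Delta+4W)$.*

*Proof.* Let $\Delta_1$ and $\Delta_2$ be the changes that result if the first or the second sample is declared the winner. Each is a sum of independent terms in $[-1,1]$, has mean $M$, and the second moments of its terms add up to $W$. From $e^x\le1+x+x^2$ for $x\le1$, we get $Ee^{M-\Delta_1}\le e^W$.

Since $\Delta\in\{\Delta_1,\Delta_2\}$, every function $\psi\ge0$ satisfies $E\psi(\Delta-M)\le2E\psi(\Delta_1-M)$. Let $d=E\Delta-M$. The choice $\psi(x)=x^2$ gives $|d|\le\sqrt{2W}$.

If $W\le1$, the choice $\psi(x)=e^{-x}-1+x$ gives

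$$Ee^{M-\Delta}\le1-d+2(e^W-1)\le e^{-d+4W}.$$

If $W>1$, then $d\le2W$, and $\psi(x)=e^{-x}$ gives $Ee^{M-\Delta}\le2e^W\le e^{-d+4W}$. ∎

Call $g$ *admissible* if it is nondecreasing and $0\le g(q)\le q$. Define

$$\mathcal Dg=v\cdot\Big((1-a)g^++(1+a)g^--4(g^+)^2-4(g^-)^2\Big).$$

For admissible $g$ we have $g^+\ge0\ge g^-$. So $a_i\le a$ and Lemma 3 yield

$$Ee^{-(\Psi+\Delta)}\le\exp\Big(-\Psi-\sum_i\mathcal Dg(q_i)\Big). \tag{3}$$

Also $p_t^*\le Ee^{-\Psi_t}$, where $\Psi_t$ is the potential after $t$ iterations.

**Lemma 4.** *Let $g$ be admissible, $\lambda\in(0,1)$, and $\ell\in\mathbb R$. If $\mathcal Dg\ge\lambda(\ell/n-g)$ on $[m,1-m]$, then*

$$p_t^*\le\exp\big(-\ell-(1-\lambda)^t(ng(1/2)-\ell)\big).$$

*Proof.* By (3) and Jensen's inequality, $Ee^{-\Psi_{t+1}}\le e^{-\lambda\ell}(Ee^{-\Psi_t})^{1-\lambda}$. Now use induction on $t$. ∎

The wrong margin pushes $q_i$ downwards, so we flatten our potentials there. For $r\in[0,1/4]$, let

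$$Q_r(q)=\int_{-\infty}^q\min\{1,2(x-r)_+\}\,dx,\qquad u_r(q)=q-Q_r(q).$$

We have $Q_r(q)\le q^2$. Also $u_r$ is concave with $u_r(0)=0$ and $u_r(1)\ge1/4$. Hence

$$u_r(q)\ge\max\{v(q),q/4\}\quad\text{on }[0,1]. \tag{4}$$

Suppose that $G$ is convex, vanishes on $(-\infty,m]$, and has slope $1$ on $[r,\infty)$. Then $g=G-Q_r$ is admissible, has slope at most $1$, and is constant on both sides of $[m,3/4]$. So capping does not affect $g$, and $|g^\pm|\le h$. With $\nabla^2Q_r\le2h^2$, this gives

$$\mathcal Dg\ge v\cdot\big(\nabla^2G-h/s-10h^2\big). \tag{5}$$

*Proof of Theorem 1.* **Part 1.** Fix $\delta\in(0,1/20)$ so small that $\beta=\frac{1+9\delta}{1-4\delta}$ satisfies $\beta\le3/2$ and $\frac{1-\delta}\beta-\delta\ge1-\varepsilon$. By Lemma 2(3) and (2), there is a constant $z_0>1/\delta$ such that $z\ge z_0$ implies

$$S_{z/\delta}\le(1+\delta)s/z,\qquad S_{\delta z}\ge(1-\delta)S_{z/\delta}.$$

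Let $K=\max\{10/\delta,e^{1+z_0}\}$ and $\lambda=\beta h/s$. From $\mu\ge K\sigma$ we get $10h^2\le\delta h/s$ and $1-\lambda\ge e^{-2h/s}$. We also get $z\ln z\le n$, so $z=o(n)$.

Suppose first that $z\ge z_0$. Take $R=z/\delta$, $r=R/n$, and $g=G_R-Q_r$. By Lemma 2(2), convexity, and $R\le n$,

$$v(q)\nabla^2G_R(q)\ge\frac h{S_R}\Big(\frac1n-\frac{2q}R\Big)_+\ge\frac hs\Big((1-\delta)\frac zn-2\delta q\Big).$$

Together with (4) and (5), this gives

$$\mathcal Dg\ge\frac hs\Big((1-\delta)\frac zn-(1+9\delta)u_r\Big).$$

Lemma 2(1) with $R'=\delta z$ gives $G_R(q)\ge q-\delta q-\delta z/n$, so $g\ge(1-4\delta)u_r-\delta z/n$. Hence $\mathcal Dg\ge\lambda(\ell/n-g)$ with $\ell=(\frac{1-\delta}\beta-\delta)z$. Moreover, $ng(1/2)-\ell\ge(1-4\delta)n/4-2z\ge n/5$.

If $z<z_0$, take $G(q)=(q-m)_+$ and $r=m$, so that $g=u_m-1/n$ on $[m,1-m]$. Now (4) and (5) give $\mathcal Dg\ge-\lambda u_m=\lambda(\ell/n-g)$ with $\ell=-1$. Again $ng(1/2)-\ell\ge n/5$.

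In both cases, Lemma 4 yields

$$p_t^*\le K\exp\Big(-(1-\varepsilon)z-\frac n5e^{-2t/(s\mu)}\Big). \tag{6}$$

**Part 2.** Suppose first that $\mu\ge n^{1/5}$. The proof of (6) used the noise only through $a_i\le1/(2s)$, and this inequality remains true if $s$ is replaced by a smaller number. So (6) holds with $\mu/K$ in place of $\sigma$. The corresponding load $z'$ satisfies $z'+\frac\mu nz'\ln z'=\Theta(\mu)$. Hence $z'=\Omega(\min\{\mu,n/\log n\})=\Omega(n^{1/5})$, which suffices.

Now let $\mu<n^{1/5}$. Put $\theta=4K$, $B=e^{2\theta}$, and $\eta=h^2/(8B^2)$. Define the admissible function

$$g(q)=\eta(e^{\theta q}-1)\ \text{ for }q<1-m,\qquad g(1-m)=\eta B .$$

We have $a\le\min\{1/2,Kh\}$ and $\tanh(\theta h/2)\ge\frac32\min\{1/2,Kh\}$. For $q<1-m$, also $g([q\pm h])\ge\eta(e^{\theta(q\pm h)}-1)$. For such $q$, it follows that

$$(1-a)g^++(1+a)g^-\ge2\eta e^{\theta q}\sinh(\theta h)\big(\tanh(\theta h/2)-a\big)\ge2\eta h^2 .$$

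The squared terms in $\mathcal Dg$ total at most $8\eta^2B^2=\eta h^2$. Therefore $\mathcal Dg(q)\ge\eta h^2/(2n)$ for $q<1-m$. At the remaining point, $v(1-m)\le1/n$ gives $\mathcal Dg(1-m)\ge-3\eta B/n$.

So Lemma 4 applies with $\lambda=4/n$ and $\ell=n\eta h^2/8=\Omega(n^{1/5})$. Since $ng(1/2)\ge\ell$, we obtain $p_t^*\le e^{-\ell}$.

**Part 3.** If $t\le\mu\sigma\ln n/32$, the claim follows from part 2 or from (6). Otherwise $t\le\mu\sqrt n/32$. This case corresponds to the $\Omega(\mu\sqrt n)$ bounds of [Dro06, SW19], and we include a short proof for our setting.

Take $g=u_0$. Capping never decreases $g$, so $M\ge-nh^2/2$ and $W\le nh^2/2$. Since $h\sqrt n\le1$, Lemma 3 gives $Ee^{-\Delta}\le e^{4h\sqrt n}$. Thus $p_t^*\le\exp(-n/4+4th\sqrt n)\le e^{-n/8}$. ∎

### 4.2 A Matching Performance Guarantee

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and $C$ there is a constant $K$ with the following property. If $K\le\sigma\le n^C$ and $\mu\ge K(\sqrt n+\sigma)\ln n$, then on OneMax*

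$$E[T]=O\big(\mu\tau+e^{(1+\varepsilon)z}\big).$$

*If in addition $\mu$ is polynomially bounded, then $E[T]=\Omega(\mu\tau+e^{(1-\varepsilon)z})$.*

The proof combines two potentials. Both lemmas below concern OneMax. Call a model *regular* if all $q_i\le0.7$. The first potential drives regular models towards $H\approx z$.

**Lemma 5.** *For every $\varepsilon\in(0,1]$ there is a constant $y_{\min}$ with the following property. Let $\mu\ge(\sqrt n+\sigma)\ln n$ and $\max\{z,y_{\min}\}\le y\le s$. Then there is a function $\Phi\ge0$ of the model such that:*

1. *$\Phi=O(\mu\tau)$ everywhere, and $\Phi=O(\sigma n/y+\mu\sigma)$ whenever $\sum_iq_i\le16y$.*
2. *In regular models, the drift of $\Phi$ is at most a constant. It is at most $-1$ if also $H\ge(1+\varepsilon)y$.*

*All constants depend only on $\varepsilon$.*

*Proof.* Fix $\delta\in(0,1/4)$ with $\frac{1+\delta}{(1-\delta)(1+\varepsilon)}\le1-3\delta$. For large $y_{\min}$, we have $\delta y>1$ and $6\sqrt{2y}\le\delta s$. By Lemma 2(3) and $y\ge z$, we also have $S_{\delta y}\ge(1-\delta)s/y$.

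Let $G=G_{\delta y}$, and let $\hat q$ be the smallest $x_k\ge q$. Put

$$\Psi=\sum_i\big(G(\hat q_i)+10(q_i-m)^2\big)\le nh+11\sum_iq_i .$$

In a regular model, capping can occur only at $m$. A step of $q_i$ turns $G(\hat q_i)$ into $G(\hat q_i\pm h)$, and capping can only decrease the quadratic term. If $q_i>\delta y/n$, then $G(\hat q_i+h)-G(\hat q_i-h)=2h$. By Lemma 2(2), the drift of the $i$-th summand is thus at most

$$\frac h{nS_{\delta y}}+20h^2v_i-2a_ih\,v_i\big(\mathbf 1[q_i>\delta y/n]+20(q_i-m)\big).$$

For $q\le3/4$, we have $v(q)(1+20q)\ge q/(1-q)\ge-\ln(1-q)$. Hence

$$\sum_iv_i\big(\mathbf 1[q_i>\delta y/n]+20(q_i-m)\big)\ge(1-20m)H-\delta y .$$

Lemma 1 gives $2a_i\ge1/(s+6\sqrt H)$. Since $H\le2n$, we have $h(s+6\sqrt H)=o(1)$. The change $\Delta$ of $\Psi$ therefore satisfies

$$E\Delta\le\frac{hy}{(1-\delta)s}-\frac{h\,((1-\delta)H-\delta y)}{s+6\sqrt H}. \tag{7}$$

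The function $\rho(x)=hx/(s+6\sqrt x)$ is increasing, and $\rho(x)\ge\frac{hx}{(1+\delta)s}$ for $x\le2y$. So (7) always gives $E\Delta\le2hy/s\le4\rho(y)$. If $H\ge(1+\varepsilon)y$, it gives

$$E\Delta\le(1-3\delta)\rho(H)-(1-2\delta)\rho(H)=-\delta\rho(H).$$

We rescale as in the variable drift theorem [Joh10]. Let $\Phi=F(\Psi)$, where

$$F(x)=\frac1\delta\int_0^x\frac{dw}{\rho(\max\{y,(w-nh)/11\})}.$$

Since $F$ is concave, the drift of $\Phi$ is at most $F'(\Psi)E\Delta$. We have $F'\le1/(\delta\rho(y))$ everywhere, and $F'(\Psi)\ge1/(\delta\rho(H))$ when $H\ge y$. This proves part 2.

As $F'=O(\mu\sigma/y)$, we have $F(nh+176y)=O(\sigma n/y+\mu\sigma)$. This is the second bound of part 1. Larger values of $\Psi$ add at most $\frac{11}\delta\int_1^n dx/\rho(x)=O(\mu\tau)$. Finally, (2) gives $sn/y\le sn/z=n+\mu\ln z=O(\mu\tau)$. ∎

The second potential takes care of models that are not regular.

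**Lemma 6.** *Let $2\le\sigma\le n^C$ and $\nu\ge K(\sqrt n+\sigma)\ln n$, with $K$ large in terms of $C$. There is a function $J\ge0$ of the model, initially at most $1$, with the following property. For every $\mu\in[\nu,\nu^4]$, its drift is at most $1/2$ in all models and at most $-\nu^{10}$ in models that are not regular.*

*Proof.* By Lemma 1, $a_i\ge\alpha:=1/(2s+6\sqrt n)$. Let $x=\alpha\nu\ge(K/6)\ln n$ and $J=\sum_ie^{x(q_i-0.6)}$. For large $K$, we have $e^{x/10}\ge(xn^{C+1})^{20}\ge\nu^{20}$. In particular, $J=ne^{-x/10}\le1$ initially.

If $q_i<m+h$, then the $i$-th term is at most $e^{-x/2}$ after the iteration. Otherwise capping can only decrease this term. Since $xh\le\alpha$, its drift is then at most

$$2v_ie^{x(q_i-0.6)}\sinh(xh)\big(\tanh(xh/2)-a_i\big)\le-\alpha xh\,v_ie^{x(q_i-0.6)} .$$

So the drift of $J$ is at most $ne^{-x/2}\le1/2$. A position with $q_i>0.7$ contributes at most $-\frac{\alpha xh}{2n}e^{x/10}\le-\nu^{-7}\nu^{20}$. ∎

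*Proof of Theorem 2.* Take $\Phi$ from Lemma 5 with $y=\max\{z,y_{\min}\}$, and $J$ from Lemma 6 with $\nu=\mu$. Let $A$ be a large constant multiple of $e^{(1+\varepsilon)y}$, and put

$$\Lambda=\Phi+J+A\cdot\mathbf 1[\text{the optimum has not been sampled yet}].$$

Before time $T$, the drift of $\Lambda$ is at most $-1/2$ in each of three cases.

- If the model is not regular, the drift of $J$ outweighs any change of $\Phi=O(\mu^2)$.
- If it is regular and $H\ge(1+\varepsilon)y$, the drift is at most $-1+1/2$.
- If it is regular and $H<(1+\varepsilon)y$, the last term has drift at most $-Ae^{-H}$. This outweighs the constant upper bound on the drift of $\Phi+J$.

The additive drift theorem [HY01] bounds $E[T]$ by twice the initial value of $\Lambda$, which gives the upper bound. The lower bound follows from (1) and parts 1 and 3 of Theorem 1. ∎

The proof of Lemma 6 also shows why restarting does not address the load. With $\nu=\mu$, a model that is not regular has $J\ge\mu^{20}$. By optional stopping, such a model occurs within $t$ iterations with probability at most $(1+t/2)\mu^{-20}$. In the range of Theorem 2, therefore, with high probability no frequency drops below $0.3$ during the entire budget $b\mu^2$.

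### 4.3 Specific Runtime Results

#### 4.3.1 Strong Noise

**Theorem 3.** *Consider OneMax with $3\ln n\le\sigma\le n^C$.*

1. *The infimum of $E[T]$ over all $\mu\ge1$ is $\Theta(\mu^*\tau)$, and $\mu=\mu^*$ attains this order.*
2. *The parallel-run cGA has expected runtime $O(\mu^*\tau\log n)$.*
3. *The smart-restart cGA has expected runtime $\Theta(b\mu^{*2})$. The lower bound holds with probability $1-o(1)$.*
4. *If $\sigma=\omega(\log n)$ and $\mu=o(\mu^*)$, then $T$ is superpolynomial with probability $1-o(1)$.*

*Proof.* Equation (2) can be written as

$$\frac zs+\frac2{\sqrt\pi}\cdot\frac\mu{\mu^*}\cdot\frac{z\ln z}{\ln n\ln\ln n}=1. \tag{8}$$

For $\mu\ge\mu^*$, this implies $z\le0.9\ln n$. Theorem 2 with $\varepsilon=0.1$ then gives $E[T]=O(\mu\tau)$ for all $\mu\ge\mu^*$. This proves the upper bound in part 1. Part 2 follows from Markov's inequality and the guarantee recalled in Section 2.2. Since $\tau/\mu^*\le n^{-1/2+o(1)}$, Observation (R) gives the upper bound in part 3.

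For the lower bounds, let $\mu\le c\mu^*$ and substitute $2.2\ln(\sigma n)$ for $z$ in the left side of (8). The first term is at most $0.9$, and the second is $O(c)$. So $z\ge2.2\ln(\sigma n)$ if the constant $c>0$ is small. Parts 1 and 2 of Theorem 1 give

$$p_t^*=O\big((\sigma n)^{-2.1}\big)\quad\text{for all }\mu\le c\mu^*\text{ and all }t. \tag{9}$$

Since $\mu^*\tau\le(\sigma n)^2$, this proves the lower bound of part 1 for $\mu\le c\mu^*$. For larger $\mu$, apply (1) and Theorem 1(3) to the first $c\mu^*\tau/64$ iterations.

The smart-restart cGA begins with $\Theta(b\mu^{*2})=o((\sigma n)^{2.1})$ iterations in rounds with $\mu\le c\mu^*$. By (9), all of them miss the optimum with probability $1-o(1)$. This completes part 3.

Under the assumptions of part 4, equation (8) forces $z=\omega(\log n)$. So Theorem 1 gives $p_t^*\le n^{-\omega(1)}$ for all $t$. ∎

Suppose that $\sigma=\omega(\log n)$ and $\sigma=o(\sqrt n/(\log^2n\log\log n))$. Then some population sizes satisfy both $\mu=\omega(\sigma^2\sqrt n\log n)$ and $\mu=o(\mu^*)$. By part 4, the theorem of [FKKS17] fails with margins throughout this noise range. By part 3, the smart-restart bound $\sigma^4n^{1+o(1)}$ fails with margins for $3\ln n\le\sigma\le n^{1/2-\Omega(1)}$.

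In the example of the introduction, (2) gives $z=(1-o(1))s$. The runtime stated there follows from Theorems 1 and 2, both in expectation and with probability $1-o(1)$.

#### 4.3.2 Logarithmic Noise

Because the constant in the exponent is sharp, we can describe the transition to strong noise.

**Theorem 4.** *Consider OneMax with $\sigma=\frac2{\sqrt\pi}\gamma\ln n$ for a constant $\gamma>0$, and let $\gamma'=\max\{1,\gamma\}$.*

1. *The infimum of $E[T]$ over all $\mu\ge1$ is $n^{\min\{\gamma',3/2\}\pm o(1)}$.*
2. *The smart-restart cGA has expected runtime $n^{\min\{\gamma',2\}\pm o(1)}$.*

*Proof.* Here $s=\gamma\ln n$. By (2), we always have $z\le\gamma\ln n$. Moreover, $z=(\gamma-o(1))\ln n$ for $\mu\le n/\ln n$, and $z=o(\log n)$ for $\mu\ge n$.

Theorem 2 gives $E[T]\le n^{\gamma'+o(1)}$ for $\mu=\sqrt n\ln^2n$, and $E[T]=O(n^{3/2})$ for $\mu=n$. For every fixed $\delta>0$, it also gives $E[T]=o(b\mu^2)$ for all $\mu\ge n^{\min\{\gamma',2\}/2+\delta}$. With Observation (R), this proves both upper bounds.

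By Theorem 1, every $\mu\le n/\ln n$ has $p_t^*\le n^{-\gamma+o(1)}$. Larger static population sizes need time $n^{3/2-o(1)}$ by Theorem 1(3). The smart-restart cGA reaches these sizes only after $n^{2-o(1)}$ iterations. This proves the lower bounds for $\gamma\ge1$.

For $\gamma<1$, we use the standard counting argument (see [DJW06]). Moving the optimum to a uniformly random point leaves the runtime distribution of either algorithm unchanged. Fix the algorithm's own random choices. The samples of the first $t$ iterations are then determined by the outcomes of the comparisons, so they range over at most $2^{t+1}$ points. The probability of finding the optimum within $t$ iterations is thus at most $2^{t+1-n}$, and the runtime is $\Omega(n)$. ∎

#### 4.3.3 Dynamic Population Sizes

Doerr and Zheng conclude by asking whether EDAs can profit from dynamic population sizes. For noisy OneMax, we determine the possible gain up to constant factors.

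A *rule* chooses a population size $\mu\ge\ln^2n$ before each iteration, and it may also reset all frequencies to $1/2$. Its decisions can depend in any way on $f$, on $\sigma$, and on the past of the run.

**Theorem 5.** *Let $\ln^2n\le\sigma\le n^C$.*

1. *For every Lipschitz function and every rule, $T=\Omega(\mu^*\sigma)$ with probability $1-o(1)$.*
2. *On OneMax, a rule that uses only $n$, $\sigma$, and the observed values of $V$ achieves $E[T]=O(\mu^*\sigma)$.*

Compared with the best static choice, the gain is a factor of $\Theta(\sqrt n/\sigma+\log n)$. Variance has been used to size populations before, see [Lob11], where a falling variance suggests smaller populations. Our rule increases $\mu$ as $V$ falls, in order to lower the load.

*Proof.* **Part 1.** We need a potential that does not depend on $\mu$. Let $y=(8C+8)\ln n$, $R=y^2$, $r=R/n$, and

$$G(q)=\frac1{\ln R}\int_m^r\frac{(q-x)_+}x\,dx,\qquad g=G-Q_r,\qquad\Psi=\sum_ig(q_i).$$

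The slope of $G$ is at least $1/2$ beyond $y/n$. For $q>r$, we have $g(q)=G(r)+u_0(q-r)$. With (4), this gives $g(q)\ge(q-y/n)/4$, and hence $\sum_iq_i\le4\Psi+y$.

For $m\le q\le r/2$, integrating only over $x\in[q,q+\min\{h,m\}]\subseteq[q,2q]$ shows that

$$v(q)\nabla^2G(q)\ge\frac{h\min\{h,m\}}{8\ln R}.$$

Suppose that $\Psi\le2y$. Then $\sum_iq_i\le9y$, so at least $n/2$ positions have $q_i\le r/2$. By (5),

$$\sum_i\mathcal Dg(q_i)\ge\frac{h\min\{nh,1\}}{16\ln R}-9y\Big(\frac hs+10h^2\Big).$$

If $h\ge1/n$, the right side is nonnegative, because $y(1/s+10h)=O(1/\log n)=o(1/\ln R)$. If $h<1/n$, it is at least

$$\frac{nh^2}{32\ln R}-\frac{9yh}s\ge-\xi,\qquad\text{where }\ \xi=\frac{648\,y^2\ln R}{ns^2}.$$

If instead $\Psi>2y$, then (5) gives $\sum_i\mathcal Dg(q_i)\ge-\Psi/2$. The initial model, and hence every model after a reset, has $\Psi>2y$.

Let $\Psi_t$ refer to the model used in iteration $t+1$. Whatever the rule does, (3) yields

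$$Ee^{-\Psi_{t+1}}\le e^\xi\,Ee^{-\Psi_t}+2e^{-y},\qquad\text{so}\qquad p_t^*\le2(t+1)e^{\xi t-y}.$$

Let $t^*=\lfloor y/(2\xi)\rfloor=\Theta(\mu^*\sigma)$. As $t^*\le n^{2C+1}$, inequality (1) gives $\Pr[T\le t^*]\le4t^{*2}e^{-y/2}=o(1)$.

**Part 2.** Let $\nu=K(\sqrt n+\sigma)\ln n$ and $J$ be as in Lemma 6. Put $y_j=2^{-j}s$ for $j=0,\dots,k$, where $\frac18\ln n<y_k\le\frac14\ln n$. Define

$$\mu_0=\nu,\qquad\mu_j=\max\Big\{\nu,\frac{sn}{y_j\ln y_j}\Big\}\quad(1\le j\le k).$$

Then $z(\mu_j)\le y_j$ and $\nu\le\mu_j\le\nu^4$. The rule starts with $j=0$. Before each iteration, it increases $j$ as long as $j<k$ and $V\le2y_j$. It then uses the population size $\mu_j$.

Let $\Phi_j$ be the function of Lemma 5 for $\mu_j$, $y_j$, and $\varepsilon=1$. Let $B_0=O(\nu\tau)$ bound $\Phi_0$. For $j\ge1$, let $B_j=O(\sigma n/y_j+\mu_j\sigma)$ bound $\Phi_j$ on the models with $\sum_iq_i\le16y_j$. Let $A=O(\sqrt n)$ be a large constant multiple of $e^{2y_k}$. In phase $j$, put

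$$\Lambda=\Phi_j+\sum_{l>j}B_l+J+A\cdot\mathbf 1[\text{the optimum has not been sampled yet}].$$

Initially, and after every iteration from a regular model, all $q_i\le3/4$. If phase $j\ge1$ is entered at such a moment, then $\sum_iq_i\le4V\le16y_j$. So this change of phase does not increase $\Lambda$.

In regular models of a phase $j<k$, we have $H\ge V>2y_j$, so $\Lambda$ has drift at most $-1/2$. Regular models of phase $k$ are treated as in the proof of Theorem 2. In all other models, the drift of $J$ dominates, because every $\Phi_j$ is $O(\nu^5)$. By additive drift,

$$E[T]\le2\Big(\sum_jB_j+1+A\Big)=O\Big(\nu\tau+\sigma n+k\nu\sigma+\sum_{j=1}^k\frac{\sigma^2n}{y_j\ln y_j}\Big).$$

The last sum has the order of its final term, which is $\Theta(\mu^*\sigma)$. The other terms are $O(\mu^*\sigma)$ because $\sigma\ge\ln^2n$ and $k=O(\log n)$. ∎

## 5 Conclusion

Under noise, the population size of the cGA has two tasks. It must keep frequencies away from the wrong margin, and it must keep them close enough to the right margin for the optimum to be sampled. On OneMax with polynomially bounded $\sigma=\omega(\log n)$, a population size of order $(\sqrt n+\sigma)\log n$ suffices for the first task. The second requires order $\sigma n/(\log n\log\log n)$. The smart-restart budget $b\mu^2$ is designed for the first task, and it becomes expensive when the second one determines the population size.

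Several questions remain open. Our dynamic rule needs to know $\sigma$, and a parameter-less rule with the same runtime would be useful. The dynamic lower bound does not cover population sizes below $\ln^2n$. Finally, we expect a similar load for the UMDA and PBIL with margins, but Lemma 3 relies on there being only two possible outcomes of selection.
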